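# Wireless Connectivity with Power Control in Arbitrary Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to connect $n$ wireless nodes by a spanning tree whose links can be scheduled in few slots. We work in the SINR model with unrestricted power control, and the nodes lie in an arbitrary metric space. The best known result in this setting is the $O(\log n)$-approximation of Halldórsson, Kortsarz, Mitra and Tonoyan.

When every pair of nodes can form a link, we give a deterministic polynomial-time algorithm that uses $O(\chi+\log^* n)$ slots, where $\chi$ is the optimum. This is an $O(\log^* n)$-approximation, and a constant-factor approximation whenever $\chi\ge\log^* n$. The bound depends on neither the dimension nor the aspect ratio of the metric.

We also allow unavailable links. If all links of length at most $1$ are available and no available link is longer than $\Pi\ge1$, we use $O(\chi\log 2\Pi+\log^* n)$ slots. For an arbitrary connected link graph, a randomized variant uses $O((\chi+\log n)\log^* n)$ slots.

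## 1 Introduction

How many time slots does it take to connect a wireless network? Moscibroda and Wattenhofer [MW06] began the worst-case study of the SINR model with this question. In the plane, with path-loss exponent above $2$, the minimum spanning tree (MST) gives an almost constant answer. With power control it can be scheduled in $O(\log^*\Lambda)$ slots, where $\Lambda$ is the ratio of its longest to its shortest link [HT17].

Real signals seldom follow planar distances. General metrics are the usual substitute, since results for them carry over to measured signal strengths [G+14]. In a general metric the optimum ranges from a constant to $\Omega(n)$. Halldórsson, Kortsarz, Mitra and Tonoyan [HKMT18] showed that the MST can miss it by a factor of $\Omega(n^{1/3})$. They also gave an $O(\log n)$-approximation, whose logarithm comes from a set cover analysis.

This leaves open whether giving up geometry really costs a logarithmic factor. We show that, with power control and all links available, it does not.

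**Our Results:** All our results concern the SINR model with power control, in an arbitrary metric. Let $\chi$ be the optimal number of slots.

- If all links are available, we find a spanning tree and a schedule with $O(\chi+\log^* n)$ slots (Thm. 3). The previous bound was $O(\chi\log n)$.
- If links of length at most $1$ are available and no available link is longer than $\Pi$, we use $O(\chi\log2\Pi+\log^* n)$ slots (Thm. 4). The ratio obtained for this case in [HKMT18], for a class of planar models, is linear in $\Pi$.
- For any connected link graph, we use $O((\chi+\log n)\log^* n)$ slots with high probability (Thm. 5).

The proofs use two statistics of a link set. Its *density* measures accumulated interference, and its *crowding* counts long links that end in a small ball. We approximate the minimum density of a spanning tree within a constant factor. When links can be rerouted, we make the crowding constant at a further constant loss. Finally, we schedule a tree of density $k$ and crowding $\gamma$ in $O(k+\gamma\log^* n)$ slots.

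**Definitions:** Let $(V,d)$ be a metric on $n\ge2$ nodes, with closed balls $B(p,r)$. Fix a path-loss exponent $\alpha>0$, a threshold $\beta\ge1$ and a noise level $N\ge0$. Hidden constants depend only on $\alpha$ and $\beta$. For running times, distances and their $\alpha$-th powers are given as rationals.

A *link* $e$ is a pair of distinct nodes. It has length $l_e$ and *weight* $w_e=l_e^\alpha$. An oriented link has a sender $s_e$ and a receiver $t_e$. A set $S$ of oriented links is *feasible* if there are powers $P_e>0$ with

$$\frac{P_e}{w_e}\ \ge\ \beta\Big(N+\sum_{f\in S\setminus\{e\}}\frac{P_f}{d(s_f,t_e)^\alpha}\Big)\qquad\text{for all }e\in S .$$

A *schedule* partitions a link set into feasible sets, called *slots*. The available links form a connected *link graph* $\mathcal L$. In Connectivity Scheduling, $\chi$ is the fewest slots in a schedule of any orientation of any spanning tree of $\mathcal L$. The slots we construct are feasible under *every* orientation. Running our schedule twice therefore serves each link in both directions.

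Let $d(e,f)$ be the least distance between an endpoint of $e$ and an endpoint of $f$. Let $D(e,f)$ be the diameter of $e\cup f$. Then $D$ satisfies the triangle inequality, $D(e,e)=l_e$, and

$$\max(l_e,l_f)\le D(e,f)\le d(e,f)+l_e+l_f .$$

A *length class* consists of the links with length in $[2^i,2^{i+1})$, for an integer $i$. The *crowding* of a link set is the maximum, over $p\in V$ and $r>0$, of the number of its links that have length at least $100r$ and an endpoint in $B(p,r)$.

**Related Work:** For the plane, the $O(\log^4n)$ bound of [MW06] was eventually improved to $O(\log n)$ [HM12] and to $O(\log^*\Lambda)$ [HT17]. The latter uses the conflict graphs of Halldórsson and Tonoyan [HT15]. They also showed that graphs defined by a pairwise rule cannot give such guarantees in general metrics, or in terms of $n$. Our $\log^*$ term comes from a tower argument like theirs, but our conflicts depend on the surrounding links. In general metrics, [HKMT18] builds on Kesselheim's capacity algorithms [K11, K12]. Its guarantee also covers fixed monotone powers, which we do not treat.

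We adapt several known tools and credit them where they are used. Only the ellipsoid method and, for Thm. 5, swap rounding are used as black boxes.

**Outline of the paper:** Sec. 2 introduces density. Sec. 3 finds trees of low density, and Sec. 4 removes crowding. Sec. 5 gives the schedule and the main theorem. Sec. 6 treats unavailable links. Appendix A proves a sufficient condition for feasibility.

## 2 Density

We view sets, multisets and fractional sets of links as nonnegative vectors $x$, and write $x|A$ for the restriction of $x$ to a link set $A$. Define the *weight*, *potential* and *energy* by

$$w(x)=\sum_f x_fw_f,\qquad \Phi_x(e)=\sum_f\frac{x_fw_f}{D(e,f)^\alpha},\qquad \mathcal E(x,y)=\sum_e x_ew_e\Phi_y(e).$$

Energy is symmetric, and we abbreviate $\mathcal E(x,x)$ to $\mathcal E(x)$. The *density* of $x$ is

$$\kappa(x)=\max_{A\neq\emptyset}\ \min_{e\in A}\ \Phi_{x|A}(e).$$

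It is monotone and homogeneous in $x$. A nonempty link set $T$ has $1\le\kappa(T)\le|T|$.

Like the degeneracy of a graph, $\kappa(x)$ and a maximizing set $A$ are found by repeatedly removing a link of least potential among those remaining. The reverse of the removal order is the *peeling order* $\prec$. In it, the links $f\preceq e$ contribute at most $\kappa(x)$ to $\Phi_x(e)$. Hence

$$\mathcal E(x)\le2\kappa(x)\,w(x).\tag{1}$$

Conversely, if $\mathcal E(x|A)\le k\,w(x|A)$ for all $A$, then $\kappa(x)\le k$ by averaging. The definition also gives

$$w(x|A)\le\kappa(x)\,r^\alpha\quad\text{if the endpoints of the links in $A$ have diameter at most } r.\tag{2}$$

Part (a) of the next lemma is the weak maximum principle of potential theory. A similar argument is used for SINR in [HM11]. Put $c_0=2^{\alpha+2}$.

**Lemma 1.** *Let $\kappa(x)\le k$.*

- *(a) Some restriction $x'$ of $x$ has $w(x')\ge w(x)/2$ and $\Phi_{x'}(g)\le c_0k$ for every link $g$.*
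- *(b) If $\Phi_y\ge t>0$ on a link set $U$, then $w(x|U)\le 2c_0k\,w(y)/t$.*
- *(c) For every real $v$, the set $U=\{e:\Phi_x(e)>2c_0kv\}$ has $w(x|U)\le8\cdot4^{-v}w(x)$.*
- *(d) For any vectors $x^i$, we have $\kappa(\sum_i x^i)\le2c_0\sum_i\kappa(x^i)$.*

*Proof.* (a) Restrict $x$ to $A=\{e:\Phi_x(e)\le4k\}$. By (1) and Markov's inequality, this keeps half the weight. Given $g$, let $e\in A$ minimize $D(g,e)$. Every $f\in A$ has $D(e,f)\le2D(g,f)$, so $\Phi_{x'}(g)\le2^\alpha\Phi_{x'}(e)\le c_0k$.

(b) Apply (a) to $x|U$. Then $t\,w(x|U)/2\le\mathcal E(x',y)\le c_0k\,w(y)$.

(c) This is trivial for $v<1$. Otherwise, remove the part given by (a) a total of $j=\lfloor2v\rfloor-2$ times. The remainder $y$ has $w(y)\le2^{-j}w(x)$, and $\Phi_x\le jc_0k+\Phi_y$. Thus $\Phi_y\ge2c_0k$ on $U$, and (b) gives $w(x|U)\le w(y)\le 8\cdot4^{-v}w(x)$.

(d) Let $A$ attain $t=\kappa(\sum_i x^i)>0$, and put $y=\sum_i x^i|A$. Applying (b) to each $x^i$ gives $w(y)\le2c_0\sum_i\kappa(x^i)\,w(y)/t$. ∎

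Both density and crowding give lower bounds on the length of a schedule.

**Lemma 2.** *Suppose an orientation of $T$ can be scheduled in $\chi$ slots. Then $\kappa(T)=O(\chi)$. Moreover, for all $p$ and $r>0$, only $O(\chi)$ links of $T$ have length at least $r$ and an endpoint in $B(p,4r)$.*

*Proof.* Let $S$ be a slot. In a nonempty $A\subseteq S$, let $e$ minimize $P_e/w_e$. Since $d(s_f,t_e)\le D(e,f)$,

$$\frac{P_e}{w_e}\ge\sum_{f\in A\setminus\{e\}}\frac{P_f}{D(e,f)^\alpha}\ge\frac{P_e}{w_e}\,(\Phi_A(e)-1).$$

So $\kappa(S)\le2$, and Lemma 1(d) gives the first claim.

Now take links of $S$ of length at least $r$. Among those with their senders in $B(p,4r)$, we have $d(s_f,t_e)\le9l_e$. The constraint of the one with least $P_e$ shows that there are at most $1+9^\alpha$ of them. Among those with their receivers in the ball, $d(s_f,t_e)\le9l_f$. The one with least $P_e/w_e$ gives the same bound. ∎

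The following lemma bounds the density of a link set that is charged to another. Each link is charged within a radius of its own. Below that radius, we only need the links to be sparse.

**Lemma 3.** *Let $F$ be a multiset of links, $x$ a vector, and $a,\sigma\ge1$. Suppose each member $f$ of $F$ has a radius $R_f\in(0,\infty]$ and, if $R_f$ is finite, a vector $y^f\ge0$ with $w(y^f)=w_f$. Suppose that:*

1. *$y^f$ is supported on links $g$ with $D(f,g)\le aR_f$;*
2. *$\sum_f y^f\le x$;*
3. *for all $e\in F$ and $r>0$, the members $f$ with $l_f\le l_e$, $D(e,f)\le2r$ and $R_f>r$ have total weight at most $\sigma w_e$.*

*Then $\kappa(F)=O(a^\alpha\kappa(x)+\sigma)$.*

*Proof.* Put $\mathcal E_r(y,z)=\sum_{D(e,f)\le r}y_ew_e\,z_fw_f$, so that $\mathcal E=\int_0^\infty\mathcal E_r\,\alpha r^{-\alpha-1}\,dr$. We first prove an inequality in the spirit of the 123 theorem [AY95]:

$$2\mathcal E_r(y,z)\le\mathcal E_{2r}(y)+\mathcal E_{2r}(z).\tag{3}$$

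Let $Z_e$ be the weight of $z$ within $D$-distance $r$ of $e$, and $Y_f$ the weight of $y$ within $D$-distance $r$ of $f$. If $D(e,f)\le r$, then $Y_f$ is at most the weight of $y$ within $2r$ of $e$. Summing over the pairs that contribute to $\mathcal E_r(y,z)$, we get

$$\sum y_ew_ez_fw_f\frac{Y_f}{Z_e}\le\mathcal E_{2r}(y),\qquad\text{and symmetrically}\qquad\sum y_ew_ez_fw_f\frac{Z_e}{Y_f}\le\mathcal E_{2r}(z).$$

Adding these and using $u+1/u\ge2$ gives (3).

Now let $A$ be a restriction of $F$, and let $y$ be the sum of the vectors $y^f$ of its members. Given $r$, split $A$ into the members $A_1$ with $R_f\le r$ and the rest, $A_2$. By (3),

$$\mathcal E_r(A)\le2\mathcal E_{2r}(A_1)+2\mathcal E_{2r}(A_2)\le2\mathcal E_{(2a+2)r}(y)+4\sigma\sum_{e\in A:\ l_e\le2r}w_e^2 .$$

The first term is bounded using condition 1. For the second, assign each pair to its longer link and use condition 3. Integration gives

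$$\mathcal E(A)\le2(2a+2)^\alpha\mathcal E(y)+2^{\alpha+2}\sigma\,w(A).$$

Finally, $\mathcal E(y)\le2\kappa(x)\,w(A)$ by (1) and condition 2. ∎

## 3 Spanning Trees of Low Density

**Theorem 1.** *In any connected link graph $G$, a spanning tree whose density is within a constant factor of the minimum can be found in deterministic polynomial time.*

We first find a fractional tree. We then turn its density bound into pairwise conflicts, and find a tree that avoids them.

**Lemma 4.** *Let $\mathcal P$ be the spanning tree polytope of $G$, possibly intersected with explicitly given rational halfspaces, and let $k\ge1$. If some $y\in\mathcal P$ has $\kappa(y)\le k$, then we can find $x\in\mathcal P$ with $\kappa(x)\le8c_0k$ in polynomial time.*

*Proof.* Run the ellipsoid method [GLS88], separating points outside $\mathcal P$ as usual. Accept a query $x\in\mathcal P$ if $\kappa(x)\le8c_0k$.

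Otherwise, let $A$ attain $\kappa(x)$. Lemma 1(b) gives $w(y|A)\le w(x|A)/4$. Choose a power of two $u$ with $w(x|A)/4\le u<w(x|A)$. The linear inequality $w(z|A)\le u$ holds at $z=y$ and fails at $z=x$. It has polynomial encoding length, since $\min_e w_e\le w(x|A)\le n\max_e w_e$. As $y$ satisfies every cut, the method must accept a point. ∎

Trying $k=1,2,4,\dots$ gives a fractional tree $x$ whose density is at most a constant times the minimum density of a spanning tree.

**Bundles:** Let $G$ have $m$ links, and put $M=100m$. Form a multigraph $E$ with $\lceil Mx_e\rceil$ copies of each link $e$. A copy adds at most $1$ to any potential, so $\kappa(E)\le M(\kappa(x)+1)$. Since $x$ is a convex combination of spanning trees:

> (∗) For every forest on $V$ with $t+1$ components, at least $Mt$ elements of $E$ join different components.

Fix an integer $b\ge1$. We partition each length class of $E$ into *bundles* of at most $b$ copies. A class with fewer than $b$ copies is a single bundle, and its copies get $r_e=\infty$.

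In any other class, let $Q_e$ consist of the $b$ copies of the class nearest to $e$ under $D$, and let $r_e=\max_{g\in Q_e}D(e,g)$. Note that $r_e\le r_f+D(e,f)$. Scan the class by nondecreasing $r_e$. If $Q_e$ meets $Q_c$ for an earlier *center* $c$, assign $e$ to one such $c$. Otherwise make $e$ a center, assigned to itself. In both cases $r_c\le r_e$ and $D(e,c)\le2r_e$.

Cut the copies assigned to $c$, in scan order, into bundles of size $b$, the last possibly smaller. The *sponsor* of the first bundle is $Q_c$, and the sponsor of any other is the bundle before it. A sponsor has $b$ copies, all within $D$-distance $4r_f$ of every $f$ in the sponsored bundle. Each copy lies in at most two sponsors. This construction combines the clustering of [STA97] with the grouping of [ST93].

Call copies $e,f$ of one class *close* if $D(e,f)<\min(r_e,r_f)/3$.

**Lemma 5.** *Suppose $T\subseteq E$ has at most $q$ copies in each bundle, and at most $q$ copies close to any one of its members. Then $\kappa(T)=O(q\,\kappa(E)/b+q)$.*

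*Proof.* Use Lemma 3 with $R_f=r_f/12$ and $a=48$. Let $y^f$ be the sponsor of the bundle of $f$, scaled to weight $w_f$. The scaling factor is at most $2^\alpha/b$, so $\sum_f y^f\le(2^{\alpha+1}q/b)E$.

If $f$ and $g$ belong to one class and are both counted in condition 3, then $D(f,g)\le4r<\min(r_f,r_g)/3$. So each class contributes at most $q$ copies. Summing the weights over the classes up to that of $e$ gives $\sigma=O(q)$. ∎

**Avoiding Conflicts:** The next lemma is an algorithmic relative of the theorems of Haxell [H95] and of Aharoni and Berger [AB06]. Its proof adapts the lazy local search of [AKS15] and the matroid version in [DRZ18].

**Lemma 6.** *Let $E$ satisfy (∗), and let $H\subseteq H'$ be graphs with vertex set $E$. Suppose each closed neighborhood in $H'$ has size at most $M/50$. Suppose also that no element has three $H$-neighbors that are independent in $H'$. Then a spanning tree that is independent in $H$ can be found in polynomial time.*

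*Proof.* We maintain an $H$-independent spanning tree $I$. Initially it consists of dummy edges, which have no neighbors. Write $\Gamma(U)$ for $U$ together with its $H'$-neighbors.

The procedure below is called with $\emptyset\ne Y\subseteq I$ and $|Z|\le20|Y|$. The sets $X,Y,Z$ stay fixed during a call, while $I$ is global. We repeatedly call it with $Y$ the remaining dummies and $Z=\emptyset$, until no dummy is left.

> **Evict**$(Y,Z)$
>
> 1. Greedily choose an $H'$-independent set $X\subseteq E\setminus(I\cup\Gamma(Y\cup Z))$ of size $\lceil|Y|/2\rceil$ such that $(I\setminus Y)\cup X$ is a forest.
> 2. While $|Y\setminus I|<|Y|/40$, let $B$ be the set of elements of $I$ with an $H$-neighbor in $X$, and do the following.
>    - If $|B|\ge|Y|/8$, call Evict$((Y\cap I)\cup B,\ Z\cup Y\cup X)$.
>    - Otherwise, insert into $I$ some $f\in X$ that joins two components of $I\setminus Y$ and has no $H$-neighbor in $I$. Find the outermost active call whose first argument meets the resulting cycle. Delete an element of that intersection from $I$.

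*Step 1 succeeds.* While $|X|<|Y|/2$, property (∗) gives more than $M|Y|/2$ elements that extend the forest. At most $21.5|Y|\cdot M/50$ of them lie in $\Gamma(X\cup Y\cup Z)$.

*The recursive calls are legal.* No element of $\Gamma(Y\cup Z)$ is inserted while a call is active, and its descendants insert no element of $\Gamma(X)$. Hence $Y\cap I$ and $B$ only shrink. The sets $Y\cap I$ of the active calls are therefore nested, with the outermost the smallest. Since $B\cap Y=\emptyset$, the arguments $Y',Z'$ of a recursive call satisfy

$$|Y'|\ge\Big(\frac{39}{40}+\frac18\Big)|Y|=1.1|Y|,\qquad|Z'|\le22|Y|\le20|Y'|.$$

*The element $f$ exists.* We claim that, for each active call, the components of $I\setminus Y$ can only merge. Consider a swap. If the deleted element is in $Y$, then $I\setminus Y$ gains an edge. If it is not, then nesting and the deletion rule show that the cycle avoids $Y$. The components are then unchanged.

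Thus $(I\setminus Y)\cup X$ always has at most $1+|Y|/2$ components. Inside the loop, $I\setminus Y$ has more than $1+39|Y|/40$ components. So more than $19|Y|/40$ elements of $X$ join different components of $I\setminus Y$. Each element of $B$ has at most two $H$-neighbors in $X$. When $|B|<|Y|/8$, fewer than $|Y|/4$ elements of $X$ are therefore blocked, and $f$ exists. Its cycle meets $Y$, and by nesting the deleted element lies in $Y$.

*Running time.* A call makes at most $n$ swaps of its own. A recursive call deletes at least a $1/40$ fraction of $(Y\cap I)\cup B$. Unless this ends the loop, it deletes at most that fraction of $Y\cap I$, and hence at least that fraction of $B$.

We also have $|Y'|/9\le|B|\le|Y'|$. So for each $i\ge1$, a call has at most $100$ children with $1.1^i\le|Y'|/|Y|<1.1^{i+1}$. Choose a constant $c$ with $100\sum_{i\ge1}1.1^{-ic}\le1/2$. By downward induction on $|Y|$, the recursion tree of a call has at most $2(n/|Y|)^c$ nodes. ∎

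*Proof of Thm. 1.* Take $b=m$. Join two distinct copies of one class in $H$ if they share a bundle or are close. Join them in $H'$ if they share a bundle or $D(e,f)<\min(r_e,r_f)$. Fewer than $b$ copies of the class of $e$ have $D(e,f)<r_e$. So closed neighborhoods in $H'$ have size at most $2b=M/50$.

Among three $H$-neighbors of $e$, either two share its bundle or two, say $f$ and $g$, lie outside the bundle and are close to $e$. In the second case the radii are finite and $r_e<4r_f/3$. Then $D(f,g)<r_f/3+r_e/3<r_f$, and likewise $D(f,g)<r_g$. In both cases, two of the three are adjacent in $H'$.

Lemma 6 gives an $H$-independent spanning tree $T$. Lemma 5 with $q=1$ gives $\kappa(T)=O(\kappa(x)+1)$. ∎

## 4 Removing Crowding

Low density alone does not give a short schedule. A star with exponentially growing links on a line has constant density, yet by Lemma 2 it needs $\Omega(n)$ slots. We therefore restrict where long links may end, as is done for net-respecting tours [BGK12].

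Order the nodes by farthest-first traversal. The *height* $h(v)$ is the distance from $v$ to the nearest earlier node, and the first node has height $\infty$. We use two standard facts:

- Distinct nodes satisfy $d(u,v)\ge\min(h(u),h(v))$.
- For every $r>0$, each node is at distance less than $r$ from a node of height at least $r$.

Call a link $uv$ *regular* if $d(u,v)\le3\min(h(u),h(v))$.

**Lemma 7.** *Suppose an orientation of $S$ can be scheduled in $\chi$ slots. Then there is a set of regular links, of density $O(\chi)$, that connects the endpoints of every link in $S$. Its links are at most three times as long as the longest link of $S$.*

*Proof.* Take $g=uv\in S$, and put $\lambda_j=2^{-j}l_g$ for $j\ge0$. Among the nodes of height at least $\lambda_j$, let $u_j$ be nearest to $u$ and $v_j$ nearest to $v$. For large $j$ these are $u$ and $v$. Replace $g$ by the walk

$$u,\dots,u_1,u_0,v_0,v_1,\dots,v,$$

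omitting steps that stay in place. Give $u_0v_0$ level $0$, and give $u_{j-1}u_j$ and $v_{j-1}v_j$ level $j$.

A link of level $j$ has both heights at least $\lambda_j$ and length in $[\lambda_j,3\lambda_j]$, so it is regular. It also has an endpoint within $\lambda_j$ of $u$ or $v$. There are at most two links per level. So the walk has weight $O(w_g)$, and its links of length at most $z$ have weight $O(z^\alpha)$.

Apply Lemma 3 to the multiset of all links of all the walks. For $f$ on the walk of $g$, put $R_f=l_g$ and let $y^f$ be $w_f/w_g$ times the indicator of $g$. Conditions 1 and 2 hold with $a=3$ and $x=O(1)\cdot S$.

If $f$ is counted in condition 3, then $l_f\le2r$. Its link $g$ then has length more than $r$ and an endpoint within $4r$ of a fixed endpoint of $e$. By Lemma 2 there are $O(\chi)$ such links $g$, and each walk contributes $O(w_e)$. So $\sigma=O(\chi)$. Lemma 2 also gives $\kappa(x)=O(\chi)$. ∎

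Among regular links, crowding is caused only by high degrees. The familiar device of chaining siblings removes it.

**Lemma 8.** *Given a forest $F$ of regular links, we can compute a forest $F'$ with the same components, crowding at most $4$, and $\kappa(F')\le18^\alpha\kappa(F)$. Its links are at most twice as long as the longest link of $F$.*

*Proof.* Root each tree. For every node $v$, sort its children $u_1,u_2,\dots$ by nondecreasing $\lambda_i=d(v,u_i)$. Keep $vu_1$, and replace $vu_i$ by $u_{i-1}u_i$ for $i\ge2$. The components are unchanged, and all degrees are at most $3$.

The length of $u_{i-1}u_i$ is at most $2\lambda_i$. It is at least $\lambda_i-\lambda_{i-1}$, and by regularity at least $\lambda_{i-1}/3$. Hence it is at least $\lambda_i/4$. Each link $e$ shares an endpoint with its image $e'$, so

$$D(e,f)\le D(e',f')+l_e+l_f\le9D(e',f').$$

Since $w_{f'}\le2^\alpha w_f$, the density bound follows.

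Consider a link of $F'$ with length at least $100r$ and an endpoint $u\in B(p,r)$. It is the image of some $vu_i$ with $\lambda_i\ge50r$. So $h(v)$ and $h(u_i)$ exceed $14r$.

At most one node of $B(p,r)$ has height above $2r$, and it accounts for at most three links. If $h(u)\le2r$, then $u=u_{i-1}$ and $\lambda_{i-1}\le6r$. Then $v$ is the only node of $B(p,7r)$ with height above $14r$, and $i$ is determined by $\lambda_{i-1}\le6r<\lambda_i$. This gives at most one more link. ∎

## 5 Scheduling Algorithm

**Theorem 2.** *Let $T$ be a nonempty set of at most $n$ links, with density $k$ and crowding $\gamma$. In polynomial time, $T$ can be partitioned into $O(k+\gamma\log^* n)$ sets, each feasible under every orientation.*

We use Kesselheim's condition for feasibility [K11]. He states it for the order by length, but his argument works for any order. A proof is in Appendix A. Put $\tau=1/(64\beta^23^\alpha)$.

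**Lemma 9.** *Suppose $S$ has an order $\prec$ in which every $e\in S$ satisfies $\sum_{f\in S,\,f\prec e}w_f/d(e,f)^\alpha\le\tau$. Then $S$ is feasible under every orientation, with powers computable in polynomial time.*

Density controls this sum with $D$ in place of $d$. The two differ most for a short link near an endpoint of a long one. Say that $f$ is *inside* $e$ if $l_f<d(e,f)\le l_e/400$. Define the truncated potential

$$\phi(f,r)=\frac1{2c_0k}\sum_{g\in T:\ D(f,g)\le r}\frac{w_g}{D(f,g)^\alpha}.$$

It is nondecreasing in $r$ and lies in $[0,n]$. For $e,f\in T$, say that $e$ *marks* $f$ if $f$ is inside $e$ and

$$\phi(f,\,l_e/100)\ \ge\ 2^{\phi(f,\,d(e,f))}.$$

We show that each link receives few marks, and that unmarked links cause little interference.

**Lemma 10.** *Each $f\in T$ is marked by $O(\gamma\log^* n)$ links.*

*Proof.* Give each link $e$ that marks $f$ the interval $[d(e,f),\,l_e/100]$. By the crowding bound at the two endpoints of $f$, no number lies in more than $2\gamma$ intervals. So the intervals split into $2\gamma$ families of pairwise disjoint intervals.

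In one family, let $u_1,u_2,\dots$ be the values of $\phi(f,\cdot)$ at the right endpoints, from left to right. Then $u_1\ge1$ and $u_{i+1}\ge2^{u_i}$, while all values are at most $n$. ∎

**Lemma 11.** *For each $e\in T$, the links $f\in T$ inside $e$ and not marked by $e$ satisfy $\sum_f w_f/d(e,f)^\alpha=O(k)$.*

*Proof.* Fix an endpoint $p$ of $e$, and consider the links $f$ for which $d(e,f)$ is attained at $p$. For $j\ge0$, put $\rho_j=2^{-j}l_e/400$. Let $A_j$ be the links of $T$ with both endpoints in $B(p,2\rho_j)$, and set

$$\theta_j=\frac{w(A_j)}{k\rho_j^\alpha},\qquad\Theta_j=\theta_0+\dots+\theta_j .$$

Suppose $\rho_j/2<d(e,f)\le\rho_j$. Then $f\in A_j$. For $i\le j$, every $g\in A_i$ has $D(f,g)\le4\rho_i\le l_e/100$. Summing a geometric series for each $g$ gives

$$\Theta_j=\frac1k\sum_g w_g\sum_{i\le j:\ g\in A_i}\rho_i^{-\alpha}\ \le\ c_1\,\phi(f,l_e/100),\qquad\text{where }c_1=\frac{2c_04^\alpha}{1-2^{-\alpha}}.$$

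Since $e$ does not mark $f$, we get $\phi(f,d(e,f))>\log_2(\Theta_j/c_1)$. Every link counted in $\phi(f,d(e,f))$ belongs to $A_j$. Therefore

$$\Phi_{A_j}(f)>2c_0k\log_2(\Theta_j/c_1).$$

By Lemma 1(c), these links $f$ have total weight at most $\min(1,8c_1^2/\Theta_j^2)\,w(A_j)$. Their contribution, summed over all $j$, is at most

$$2^\alpha k\sum_j\theta_j\min\Big(1,\frac{8c_1^2}{\Theta_j^2}\Big)\le2^\alpha k\int_0^\infty\min\Big(1,\frac{8c_1^2}{t^2}\Big)\,dt=O(k).\qquad∎$$

Lemma 10 gives a bound at the short link of each pair, and Lemma 11 gives one at the long link. Majority coloring of digraphs [GKP17, KS18] lets us add these bounds. We need a polynomial-time version.

**Lemma 12.** *Fix $\varepsilon\in(0,1)$. Let $W$ be a nonnegative matrix on $T\times T$ with zero diagonal and row sums at most $R$, where $R\ge1$. In time polynomial in $R$ and the input size, $T$ can be colored with $\lceil6R/\varepsilon\rceil$ colors so that $\sum_{f\in S}W(e,f)\le\varepsilon$ for each color class $S$ and each $e\in S$.*

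*Proof.* The row vector $\pi=\sum_{j\ge0}\mathbf 1^{\mathsf T}(W/2R)^j$ is found by solving a linear system. It satisfies $\pi_e\ge1$, $\sum_e\pi_e\le2|T|$ and $\pi W\le2R\pi$.

Give the pair $\{e,f\}$ the cost $\pi_eW(e,f)+\pi_fW(f,e)$. The pairs containing $e$ cost at most $3R\pi_e$ in total, and all pairs together cost at most $2R|T|$.

Start from any coloring. If $e$ violates the condition, its monochromatic pairs cost more than $\varepsilon\pi_e$. In some color they would cost at most $\varepsilon\pi_e/2$. Recoloring $e$ lowers the monochromatic cost by at least $\varepsilon/2$, so $O(R|T|)$ steps suffice. ∎

*Proof of Thm. 2.* Let $\prec$ be the peeling order of $T$. For $e\ne f$, let $W(e,f)$ be the sum of whichever of these terms apply:

1. $w_f/D(e,f)^\alpha$, if $f\prec e$;
2. $w_f/d(e,f)^\alpha$, if $f$ is inside $e$ and not marked by $e$;
3. $1$, if $f$ marks $e$;
4. $1$, if $d(e,f)\le l_e\le l_f$.

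In each row, the first three types sum to at most $k$, $O(k)$ and $O(\gamma\log^* n)$, respectively. For the fourth type, at most $2\gamma$ of the links have $l_f\ge100l_e$. The endpoints of the others have diameter at most $203l_e$, so by (2) there are at most $203^\alpha k$ of them. Lemma 12 with $\varepsilon=\tau/801^\alpha$ thus uses $O(k+\gamma\log^* n)$ colors.

Let $f\prec e$ have the same color. We claim that either $D(e,f)\le801\,d(e,f)$, or $f$ is inside $e$ and not marked by it.

Suppose $D(e,f)>801\,d(e,f)$. Then $\max(l_e,l_f)>400\,d(e,f)$. If $l_f\ge l_e$, then $D(e,f)\le3l_f$, and the type 1 term is at least $3^{-\alpha}>\varepsilon$, which is impossible. So $l_f<l_e$. Since $W(f,e)<1$, it has no term of type 3 or 4. Hence $d(e,f)>l_f$ and $e$ does not mark $f$. This proves the claim.

In both cases $w_f/d(e,f)^\alpha\le801^\alpha W(e,f)$. So every color class satisfies the hypothesis of Lemma 9. ∎

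We now obtain the main result.

**Theorem 3.** *In the SINR model with power control, in any metric space and with all links available, a spanning tree and a schedule with $O(\chi+\log^* n)$ slots can be found in deterministic polynomial time.*

*Proof.* By Lemma 7, applied to an optimal tree, the graph of regular links has a spanning tree of density $O(\chi)$. Thm. 1 finds such a tree. Lemma 8 turns it into a spanning tree of density $O(\chi)$ and crowding at most $4$. Thm. 2 gives the schedule. ∎

## 6 Unavailable Links

Only Sec. 4 needed links to be available. We now weaken that assumption in the two ways considered in [HKMT18].

**Reliable Short Links:** Here we can still reroute the short links.

**Theorem 4.** *Suppose $\mathcal L$ contains every link of length at most $1$ and no link longer than $\Pi\ge1$. In the SINR model with power control, in any metric space, a spanning tree of $\mathcal L$ and a schedule with $O(\chi\log2\Pi+\log^* n)$ slots can be found in deterministic polynomial time.*

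*Proof.* Let $G$ consist of the regular links of length at most $1/2$ and the links of $\mathcal L$ longer than $1/6$. In an optimal tree, apply Lemma 7 to the links of length at most $1/6$ and keep the others. By Lemmas 1(d) and 2, $G$ has a spanning tree of density $O(\chi)$. Thm. 1 finds such a tree.

Apply Lemma 8 to its regular links of length at most $1/2$. The new links have length at most $1$, so we obtain a spanning tree of $\mathcal L$. Thm. 2 schedules the new forest in $O(\chi+\log^* n)$ slots.

The remaining links fall into $O(\log2\Pi)$ length classes. Color each class with $O(\chi)$ colors as in the proof of Thm. 2, using only terms of type 1. Links $f\prec e$ of one color have $D(e,f)\ge801\,l_f$. Hence $d(e,f)\ge D(e,f)-3l_f\ge D(e,f)/2$, and Lemma 9 applies. ∎

**Arbitrary Link Graphs:** Without rerouting, we bound crowding in the relaxation. We use swap rounding [CVZ10]. Given a point $x$ of a spanning tree polytope, it samples in polynomial time a spanning tree $T$ such that, for every edge set $U$, $\mu\ge\sum_{e\in U}x_e$ and $\delta>0$,

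$$\Pr\big[\,|T\cap U|\ge(1+\delta)\mu\,\big]\le\big(e^\delta/(1+\delta)^{1+\delta}\big)^\mu .$$

**Theorem 5.** *In the SINR model with power control, for any metric space and any connected link graph, a randomized polynomial-time algorithm finds a spanning tree and a schedule that has $O((\chi+\log n)\log^* n)$ slots with high probability.*

*Proof.* For $p,u\in V$, possibly equal, put $r=d(p,u)$. Let $U_{p,u}$ be the set of available links of length at least $100r$ with an endpoint in $B(p,r)$. The crowding of any $T\subseteq\mathcal L$ is at most $\max_{p,u}|T\cap U_{p,u}|$.

Apply Lemma 4 with the extra constraints $\sum_{e\in U_{p,u}}x_e\le k$, for $k=1,2,4,\dots$. By Lemma 2, it succeeds with $k=O(\chi)$. Form $E$ and its bundles as in Sec. 3, now with $b=M\lceil\log_2n\rceil$. Spread each $x_e$ evenly over the copies of $e$, so that each gets at most $1/M$, and apply swap rounding.

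A bundle has at most $b$ elements, as does the set of copies close to a given copy. With high probability, $T$ has $O(\log n)$ elements in each of these polynomially many sets, and $O(\chi+\log n)$ in each $U_{p,u}$. Lemma 5 with $q=O(\log n)$ then gives $\kappa(T)=O(\chi+\log n)$. Thm. 2 completes the proof. ∎

## 7 Open Issues

- **A constant ratio on all instances.** Thm. 3 leaves this open only when $\chi=o(\log^* n)$. We prove no hardness result for that range.
- **Arbitrary link graphs.** Can the factor $\log^* n$ in Thm. 5 be removed?
- **Fixed powers.** Lemma 9 needs power control. Is there a sublogarithmic approximation for uniform power in general metrics when all links are available?
- **Multicast.** Lemma 6 uses the exchange property of spanning trees, which Steiner trees lack.

## Appendix A: SINR Feasibility

*Proof of Lemma 9, following [K11].* Fix an orientation and put $G_{fe}=d(s_f,t_e)^{-\alpha}$, so that $G_{ee}=1/w_e$. These values are finite, because the hypothesis forces distinct links to be disjoint. Give the last link power $1$ and, going backwards, set

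$$P_e=4\beta w_e\sum_{f\succ e}P_fG_{fe}.$$

Fix $e$, and let $I^+$ and $I^-$ be its interference from later and earlier links. By construction, $I^+\le P_e/(4\beta w_e)$ and

$$I^-=4\beta\sum_f P_f\sum_{g\prec e,\ g\prec f}w_gG_{fg}G_{ge}.$$

For each such $g$, the hypothesis gives $l_g\le d(g,e)$. Hence

$$d(s_f,t_e)\le d(s_f,t_g)+l_g+d(s_g,t_e)\le3\max\big(d(s_f,t_g),\,d(s_g,t_e)\big).$$

It follows that $G_{fg}G_{ge}\le3^\alpha G_{fe}(G_{fg}+G_{ge})$. By the hypothesis at $e$ and at $f$, the inner sum is at most $2\cdot3^\alpha\tau\,G_{fe}$. Therefore

$$I^-\le\frac1{8\beta}\Big(I^-+I^++\frac{P_e}{w_e}\Big),$$

which yields $I^-\le P_e/(4\beta w_e)$. The total interference at $e$ is thus at most $P_e/(2\beta w_e)$. Multiplying all powers by a large enough common factor overcomes the noise. ∎
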